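# Every H-matrix has a forest multisplitting that converges in polylogarithmically many steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard convergence bounds for relaxed multisplitting methods for H-matrices degenerate as the Jacobi spectral radius tends to one. We show that this can be avoided without fill. For every real $n\times n$ H-matrix $A$, symmetric or not, and every integer $\bar s\ge1$, we construct $K=O(\log^8 n)$ convergent splittings $A=M_k-N_k$ in which the graph of $M_k$ is a forest inside the undirected graph of $A$. With equal weights, the nonstationary multisplitting method with $K+1$ relaxed parameters then reduces the error by a factor $\varepsilon$ in $\bar s\,(\log n)^{O(1)}\log(n/\varepsilon)$ steps. This holds for all parameters in $[1/2,3/2]$ and all schedules of at most $\bar s$ inner iterations. The error is measured in the energy norm of a diagonal scaling of $A$, and the constants do not depend on the entries of $A$. In contrast, a single symmetric positive definite forest splitting of the five-point Laplacian has convergence factor at least $1-O(n^{-1/2})$. The main result is an existence theorem, and its exponents are large.

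*MSC:* 65F10; 65F08; 65F50

*Keywords:* Multisplitting; H-matrix; Nonstationary iteration; Zero-fill factorization; Spanning forest

## 1. Introduction

We are concerned with parallel iterations for

$$Ax=b,\tag{1.1}$$

where $A\in\mathbb R^{n\times n}$ is an H-matrix. The multisplitting method of O'Leary and White [1] runs $K$ splittings of $A$ side by side and averages the results. Frommer and Mayer [2] analysed its relaxed versions. Bru, Elsner and Neumann [3] let the number of local iterations vary with the processor and the step. Mas et al. [4] combined these two features, and Yun [5] treated ILU splittings.

Cheng, Huang, Jing and Zhang [6] gave each splitting its own parameter $\omega_k$, in addition to a global parameter $\omega$. Let $\rho$ be the spectral radius of the absolute Jacobi matrix. For H-compatible splittings satisfying a diagonal condition, and for ILU splittings, they proved convergence when $0<\omega_k<2/(1+\rho)$ and $\omega$ satisfies a similar bound. Their contraction estimate is never smaller than $\rho$, and their upper limits on the parameters tend to $1$ with $\rho$. They also used a weighted combination of zero-fill solves as a preconditioner, and observed lower iteration counts than with ILU(0). This raises a question: can a few zero-fill splittings be fast together on *every* H-matrix, however the work is distributed among the processors?

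In this paper we prove that they can, provided that the inner iteration counts have a prescribed bound $\bar s$. Theorem 3.4 gives $K=O(\log^8n)$ splittings, supported on forests in the undirected graph of $A$, for which the method of [6] with equal weights satisfies

$$|||x^{(i)}-x^*|||\le Cn^3\Big(1-\frac{\omega}{C\bar s\log^{C}(2n)}\Big)^i\,|||x^{(0)}-x^*|||$$

whenever $0<\omega\le K$ and $\frac12\le\omega_k\le\frac32$. Here $x^*=A^{-1}b$, $C$ is an absolute constant, and the norm is the energy norm of a diagonal scaling of $A$. The number $\rho$ appears neither in the rate nor in the parameter range.

The closest work outside multisplitting theory is the following. Additive multilevel preconditioners [7] are sums of local corrections, but their analysis uses nested meshes and a symmetric elliptic problem. Iterations with sequences of spanning trees converge for positive definite H-matrices [8]. Vaidya's tree preconditioners [9] led to nearly linear time solvers for symmetric diagonally dominant systems [10]. Cohen et al. [11] and Peng and Song [12] obtained such solvers for directed Laplacians.

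These fast solvers work through successive reduced matrices, which have entries outside the pattern of $A$. We do not improve their operation counts. What is new, to our knowledge, is that independent zero-fill solves suffice for a polylogarithmic number of steps, without symmetry and under every bounded schedule.

The proof uses a norm from [11], in which we decompose vectors into functions with disjoint connected supports. We then add a small oscillating piece to each function of large support. This makes the whole Galerkin matrix of these functions close to the identity, even if $A$ is far from symmetric, and it is the reason why the schedule can be arbitrary. One further forest handles all functions of small support.

Section 2 contains the algorithm and the preliminary lemmas. The convergence theorem is proved in Section 3. Section 4 gives a lower bound for one splitting on the model problem, and Section 5 concludes.

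## 2. Notation and preliminaries

Throughout, $n\ge2$, $V=\{1,\dots,n\}$ and $m=\lfloor\log_2n\rfloor+1$. We write $a\lesssim b$ if $a\le Cb$ with an absolute constant $C$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\preceq$ the semidefinite order, $\mathbf e_u$ a unit vector and $\mathbf 1$ the vector of ones. Submatrices are written $A[F,F']$ and are padded with zeros when convenient.

The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{uu}|$ and off-diagonal entries $-|a_{uv}|$. The matrix $A$ is an H-matrix if $\langle A\rangle$ has a nonnegative inverse. The undirected graph $G(A)$ joins $u\ne v$ when $a_{uv}\ne0$ or $a_{vu}\ne0$. A subset of $V$ is *connected* if it induces a connected subgraph of $G(A)$.

**Definition 2.1** ([1]). A multisplitting $\{M_k,N_k,E_k\}_{k=1}^K$ of $A$ consists of splittings $A=M_k-N_k$ with $M_k$ nonsingular, and nonnegative diagonal matrices $E_k$ with sum $I$. A splitting is *convergent* if $\rho(M_k^{-1}N_k)<1$.

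**Definition 2.2.** A matrix $M$ is a *forest matrix for* $A$ if $G(M)$ is a forest contained in $G(A)$.

If such an $M$ is an H-matrix, eliminating leaves first gives an LU factorization without fill. A system with $M$ is therefore solved in $O(n)$ operations.

**Algorithm 2.1** ([6, Algorithm 2.3]). Given $x^{(0)}$, for $i=1,2,\dots$:

1. For each $k=1,\dots,K$, start from $y_k=x^{(i-1)}$ and repeat $s(k,i)$ times the update $y_k\leftarrow y_k+\omega_kM_k^{-1}(b-Ay_k)$.
2. Set $x^{(i)}=\omega\sum_kE_ky_k+(1-\omega)x^{(i-1)}$.

For $E_k=I/K$, step $i$ multiplies the error by

$$H_i=I-\frac\omega K\sum_{k=1}^K\Big(I-(I-\omega_kM_k^{-1}A)^{s(k,i)}\Big).\tag{2.1}$$

We call $A$ *dominant* if, for all $u$,

$$\mu_u:=a_{uu}-\sum_{v\ne u}|a_{uv}|>0,\qquad \nu_u:=a_{uu}-\sum_{v\ne u}|a_{vu}|>0.$$

Every H-matrix has a dominant scaling $D_1AD_2$. One may take

$$D_1=\operatorname{diag}(\operatorname{sgn}a_{uu})\operatorname{diag}(\langle A\rangle^{-T}\mathbf 1),\qquad D_2=\operatorname{diag}(\langle A\rangle^{-1}\mathbf 1).\tag{2.2}$$

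**From here until Theorem 3.4, $A$ is dominant and $D=\operatorname{diag}(A)$.**

An *arc* is an ordered pair $e=(u,v)$ with $u\ne v$ and $a_{uv}\ne0$. Put $w_e=|a_{uv}|$ and $\delta_e(x)=x_u+\operatorname{sgn}(a_{uv})x_v$. Then

$$\|x\|_A^2:=x^TAx=\frac12\sum_u(\mu_u+\nu_u)x_u^2+\frac12\sum_ew_e\delta_e(x)^2,\tag{2.3}$$

$$(Ax)_u=\mu_ux_u+\sum_{e=(u,v)}w_e\delta_e(x).\tag{2.4}$$

For $a\ge0$, let $\operatorname{cl}_a(s)$ be the median of $-a,s,a$. It acts on vectors componentwise.

**Lemma 2.1.**

*(a) Both $\|D^{-1/2}Ax\|^2$ and $\|D^{-1/2}A^Tx\|^2$ are at most $2\|x\|_A^2$. Also $\|I-D^{-1/2}AD^{-1/2}\|\le1$.*

*(b) If $\tau_j\ge0$ and $\sum_{j:f_j(u)\ne0}\tau_j\le q$ for all $u$, then $\|\sum_j\tau_jf_j\|_A^2\le2q\sum_j\tau_j\|f_j\|_A^2$.*

*(c) If $0\le a<a'$ and $\psi=\operatorname{cl}_{a'}(x)-\operatorname{cl}_a(x)$, then $\|\psi\|_A^2\le\psi^TAx$.*

*(d) There is $F\subset V$ with $|F|\ge|V|/2$ such that $\|x\|_A^2\ge\frac12x^TDx$ for all $x$ supported in $F$.*

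**Proof.** (a) Apply the Cauchy–Schwarz inequality to (2.4) and sum over $u$. Do the same for $A^T$. The last claim follows from $\sum_{u\ne v}|a_{uv}y_ux_v|\le(y^TDy)^{1/2}(x^TDx)^{1/2}$.

(b) Each square in (2.3) involves at most two vertices. Apply the Cauchy–Schwarz inequality to each square.

(c) Write $x=\operatorname{cl}_a(x)+\psi+z$. Where $\psi_u\ne0$, the vector $\operatorname{cl}_a(x)$ takes the value $a\operatorname{sgn}\psi_u$, of maximal modulus. Row dominance gives $\psi^TA\operatorname{cl}_a(x)\ge0$. Where $z_u\ne0$, the entry $\psi_u$ has maximal modulus and the sign of $z_u$. Column dominance gives $\psi^TAz\ge0$.

(d) Take a bipartition of $V$ that maximizes the weight of the arcs between its classes, and let $F$ be the larger class. At most half of the arc weight incident to $u\in F$, hence at most $a_{uu}$, stays in $F$. So $\sum_{u\ne v}|a_{uv}x_ux_v|\le\frac12x^TDx$ for $x$ supported in $F$. □

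For $W\subset V$ and $F=V\setminus W$, let

$$A_W=A-A[V,F]\,A[F,F]^{-1}A[F,V]$$

be the Schur complement onto $W$. If $Ax$ vanishes outside $W$, then $A_Wx=Ax$.

**Lemma 2.2.** *The matrix $A_W$ is dominant on $W$. If $\Omega\subset V$, $A'=A[\Omega,\Omega]$ and $y$ is supported in $\Omega$, then $y^TA_Wy\le2\,y^TA'_{W\cap\Omega}\,y$.*

**Proof.** Give a walk $(u_0,\dots,u_l)$ along arcs, with $l\ge1$, the weight $\prod_{i=1}^l(-a_{u_{i-1}u_i})/\prod_{i=1}^{l-1}a_{u_iu_i}$. By the Neumann series, for $u,v\in W$ the entry $(D-A_W)_{uv}$ is the total weight of the walks from $u$ to $v$ whose interior avoids $W$.

The absolute weights of all such walks starting at $u$ sum to at most $a_{uu}-\mu_u$. Indeed, once the first arc is fixed, the remaining sum is a hitting probability for the substochastic matrix $|I-D^{-1}A|$. In the same way, the absolute weights of those ending at $u$ sum to at most $a_{uu}-\nu_u$.

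Hence $A_W$ is dominant, and remains so if the signs of any walk weights are reversed. Reverse them for the walks that leave $\Omega$, and restrict to $W\cap\Omega$. The result is $2A'_{W\cap\Omega}-A_W[W\cap\Omega,W\cap\Omega]$, whose quadratic form is nonnegative by (2.3). □

Put $V_1=V$. Given $V_p$, let $A_p=A_{V_p}$, choose $F_p\subset V_p$ by applying Lemma 2.1(d) to $A_p$, and put $V_{p+1}=V_p\setminus F_p$. Then $V_{m+1}=\emptyset$. Define

$$S=\sum_{p=1}^m\tfrac12(A_p+A_p^T),\qquad \|x\|_S^2=\sum_{p=1}^m\|x\|_{A_p}^2\ge\|x\|_A^2 .$$

The matrix $S$ is symmetric and dominant.

For $v\in F_p$, put $d_v=(A_p)_{vv}$. Let $h_v$ be the vector that equals $\mathbf e_v$ on $V_p$ and for which $Ah_v$ vanishes outside $V_p$. Then $A_{p'}h_v=A_p\mathbf e_v$ for all $p'\le p$. By row dominance, any combination $\sum_{v\in F_p}\pm h_v$ attains its largest modulus on $V_p$. Therefore

$$|h_v(u)|\le1,\qquad\sum_{v\in V}|h_v(u)|\le m\qquad(u\in V).\tag{2.5}$$

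Sums of symmetrized Schur complements were introduced in [11] and used in [12]. Part (b) of the next lemma is in essence an estimate from [11].

**Lemma 2.3.** *For all vectors $x,y$ the following hold.*

*(a) $|y^TAx|\le4\|y\|_S\|x\|_S$.*

*(b) There is $g$ with $g^TAx=\|x\|_S^2$ and $\|g\|_S\le\sqrt2\,m\|x\|_S$.*

*(c) $x=\sum_vc_vh_v$ with $\sum_vd_vc_v^2\le8\|x\|_S^2$.*

*(d) If $x_\alpha$ are the restrictions of $x$ to the connected components of its support, then $\sum_\alpha\|x_\alpha\|_S^2\le128m^2\|x\|_S^2$.*

**Proof.** Block elimination gives

$$A=\sum_pA_p[V,F_p]\,A_p[F_p,F_p]^{-1}A_p[F_p,V].$$

Let $\Delta_p=\operatorname{diag}(d_v)_{v\in F_p}$. The choice of $F_p$ gives $\|\Delta_p^{1/2}A_p[F_p,F_p]^{-1}\Delta_p^{1/2}\|\le2$. Together with Lemma 2.1(a), this proves (a).

The columns of $A^{-1}A_p[V,F_p]$ are the $h_v$, $v\in F_p$. So (c) holds with $(c_v)_{v\in F_p}=A_p[F_p,F_p]^{-1}(A_px)_{F_p}$.

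For (b), let $g_p$ equal $x$ on $V_p$, with $A^Tg_p=0$ outside $V_p$. Then $A_{p'}^Tg_p=A_p^Tx$ for $p'\le p$. Hence

$$g_p^TAx=\|x\|_{A_p}^2,\qquad \|g_p\|_{A_{p'}}=\|x\|_{A_{\max(p,p')}}.$$

It follows that $\sum_p\|g_p\|_S^2\le2m\|x\|_S^2$, and we take $g=\sum_pg_p$. This argument works for any nested sequence of $m$ sets.

For (d), let $\Omega$ be the support of $x$. Define $S'$ from $A[\Omega,\Omega]$ and the sets $V_p\cap\Omega$ in the same way as $S$. By Lemma 2.2, $\|y\|_S^2\le2\|y\|_{S'}^2$ for $y$ supported in $\Omega$. Part (b), applied to $A[\Omega,\Omega]$, gives $g$ supported in $\Omega$ with

$$\|x\|_{S'}^2=g^TAx\le4\|g\|_S\|x\|_S\le8m\|x\|_{S'}\|x\|_S .$$

The matrix $S'$ is block diagonal with respect to the components of $\Omega$. Thus $\sum_\alpha\|x_\alpha\|_S^2\le2\|x\|_{S'}^2\le128m^2\|x\|_S^2$. □

**Lemma 2.4** ([13, Theorems 1.1 and 1.5]).

*(a) Let $B_k$ be independent symmetric random $n\times n$ matrices with $0\preceq B_k\preceq LI$, and let $\mu=\lambda_{\min}(\sum_k\mathbb EB_k)$. Then $\mathbb P\{\lambda_{\min}(\sum_kB_k)\le\mu/2\}\le n\exp(-\mu/(8L))$.*

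*(b) Let $B_k$ be fixed $n_1\times n_2$ matrices and $\epsilon_k$ independent uniform signs. Suppose that $\|\sum_kB_kB_k^T\|\le\sigma^2$ and $\|\sum_kB_k^TB_k\|\le\sigma^2$. Then $\mathbb P\{\|\sum_k\epsilon_kB_k\|\ge t\}\le(n_1+n_2)\exp(-t^2/(2\sigma^2))$ for $t\ge0$.*

## 3. Convergence behaviors of forest multisplitting methods with $K+1$ relaxed parameters

We first build three ingredients for a dominant matrix, and then assemble the multisplitting.

The first ingredient is a stable decomposition into functions with disjoint connected supports. Dyadic truncation, used in its proof, is a classical device of Maz'ya [14]. Random disjointly supported functions of small energy also occur in higher-order Cheeger inequalities [15].

**Theorem 3.1.** *Let $A$ be dominant. There are a positive integer $q\lesssim m^8$ and a matrix $Z=[Z_1,\dots,Z_q]$, some of whose blocks may be empty, such that:*

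*(i) every column of $Z$ has $S$-norm one and connected support, and the columns of any one $Z_k$ have disjoint supports;*

*(ii) every $x$ can be written as $x=Z\xi$ with $\|\xi\|\le\|x\|_S$.*

**Proof.** *Step 1: truncation.* Divide $[0,1]$ at the points $2^{-m},2^{1-m},\dots,\frac12$. An index $j$ consists of a vertex $v$ and one of the resulting $m+1$ intervals $[a,a']$. Put

$$\tau_j=a'-a,\qquad\tilde\psi_j=\operatorname{cl}_{a'}(h_v)-\operatorname{cl}_a(h_v),\qquad\psi_j=\tilde\psi_j/\|\tilde\psi_j\|_S .$$

If $v\in F_p$, then $\tilde\psi_j=\tau_j\mathbf e_v$ on $V_p$. So $\tilde\psi_j$ vanishes on $V_{p'}$ for $p'>p$. For $p'\le p$, Lemma 2.1(c) gives $\|\tilde\psi_j\|_{A_{p'}}^2\le\tilde\psi_j^TA_p\mathbf e_v=\tau_jd_v$. Hence $\|\tilde\psi_j\|_S^2\le m\tau_jd_v$.

The pieces belonging to $v$ sum to $h_v$. By Lemma 2.3(c), with $\xi_j=c_v\|\tilde\psi_j\|_S/\tau_j$, every $x$ therefore satisfies

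$$x=\sum_j\tau_j\xi_j\psi_j,\qquad\sum_j\tau_j\xi_j^2\le16m^2\|x\|_S^2.\tag{3.1}$$

The pieces of $h_v$ that do not vanish at $u$ have total weight $\tau_j$ at most $2|h_v(u)|+2^{-m}$. By (2.5),

$$\sum_{j:\psi_j(u)\ne0}\tau_j\le3m .\tag{3.2}$$

*Step 2: disjoint supports.* Apply (2.3) to $S$ and write $\|x\|_S^2=\sum_e(\nabla_ex)^2$. Each form $\nabla_e$ is a multiple of some $x_u$ or some $x_u\pm x_v$. Write $j\sim e$ if $\psi_j$ is nonzero at a vertex occurring in $\nabla_e$. Then $\sum_{j\sim e}\tau_j\le6m$. Define

$$\Gamma_{jl}=\tau_l\sum_{e\sim j}(\nabla_e\psi_l)^2 .$$

We have $\sum_j\tau_j\Gamma_{jl}\le6m\tau_l$, so $\rho(\Gamma)\le6m$. The vector $\pi=(12mI-\Gamma)^{-1}\mathbf 1$ is thus positive, and $\Gamma\pi\le12m\pi$.

Put $\eta=1/(300m^3)$. Form a random set $\mathcal J$ by including each $j$ independently with probability $\eta\tau_j$. For every $j$, define

$$t_j(u)=\max_{l\in\mathcal J\setminus\{j\}}\sqrt{\pi_l/\pi_j}\,|\psi_l(u)|,\qquad\zeta_j(u)=\operatorname{cl}_{t_j(u)}(\psi_j(u)),\qquad\varphi_j=\psi_j-\zeta_j,$$

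where an empty maximum is zero. The vector $\varphi_j$ is independent of the event $j\in\mathcal J$. If $\varphi_j(u)\ne0$, then $\sqrt{\pi_j}|\psi_j(u)|>\sqrt{\pi_l}|\psi_l(u)|$ for all $l\in\mathcal J\setminus\{j\}$. So the vectors $\varphi_j$, $j\in\mathcal J$, have disjoint supports.

The median is odd and $1$-Lipschitz in the maximum norm. Therefore

$$|\nabla_e\zeta_j|\le\max\Big\{|\nabla_e\psi_j|,\ \max_{l\in\mathcal J\setminus\{j\}}\sqrt{\pi_l/\pi_j}\,|\nabla_e\psi_l|\Big\}.$$

Moreover, $\nabla_e\zeta_j=0$ unless $j\sim e$ and $l\sim e$ for some $l\in\mathcal J\setminus\{j\}$.

For $e\sim j$, put $\beta_{je}^2=\sum_l\tau_l(\pi_l/\pi_j)(\nabla_e\psi_l)^2$. The choice of $\pi$ gives $\sum_{e\sim j}\beta_{je}^2\le12m$. Replacing maxima by sums and using the Cauchy–Schwarz inequality, we obtain

$$\mathbb E|\nabla_e\zeta_j|\le\eta\big(6m|\nabla_e\psi_j|+\sqrt{6m}\,\beta_{je}\big),\qquad\mathbb E(\nabla_e\zeta_j)^2\le(\nabla_e\psi_j)^2+\eta\beta_{je}^2 .$$

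Consequently

$$\|\mathbb E\zeta_j\|_S\le15\eta m,\qquad\mathbb E\|\zeta_j\|_S^2\le2,\qquad\mathbb E\|\varphi_j\|_S^2\le6.\tag{3.3}$$

The support of $\mathbb E\zeta_j$ lies in that of $\psi_j$. By (3.1)–(3.3) and Lemma 2.1(b) for $S$,

$$\Big\|x-\sum_j\tau_j\xi_j\mathbb E\varphi_j\Big\|_S\le\sqrt{6m}\cdot15\eta m\cdot4m\|x\|_S\le\tfrac12\|x\|_S .$$

Let $y=Sx$. Then $\sum_j\tau_j\xi_j\,y^T\mathbb E\varphi_j\ge\frac12\|x\|_S^2$, and (3.1) gives

$$\sum_j\tau_j(y^T\mathbb E\varphi_j)^2\ge\frac{y^TS^{-1}y}{64m^2}.\tag{3.4}$$

*Step 3: connected supports.* Restrict $\varphi_j$ to the connected components of its support, and normalize the restrictions in the $S$-norm. Let $B_j$ be the sum of $zz^T$ over the resulting vectors $z$. Lemma 2.3(d) gives

$$|y^T\varphi_j|\le\sqrt{128}\,m\,\|\varphi_j\|_S\,(y^TB_jy)^{1/2}.$$

By (3.3), $(y^T\mathbb E\varphi_j)^2\le768m^2\,y^T(\mathbb EB_j)y$.

Put $B=\sum_{j\in\mathcal J}B_j$. Then $\mathbb EB=\eta\sum_j\tau_j\mathbb EB_j$, so (3.4) yields $\mathbb EB\succeq cm^{-7}S^{-1}$ with an absolute $c>0$. Since the supports are disjoint, Lemma 2.1(b) gives $B\preceq2S^{-1}$.

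Take $q=\lceil16m^8/c\rceil$ independent copies $Z_kZ_k^T$ of $B$, with the vectors $z$ as the columns of $Z_k$. Apply Lemma 2.4(a) to the matrices $S^{1/2}Z_kZ_k^TS^{1/2}$. With probability at least $1-n\exp(-m)>0$, we have $ZZ^T\succeq S^{-1}$. Then (ii) holds with $\xi=Z^T(ZZ^T)^{-1}x$. □

The second ingredient is a single forest that handles all vectors of small support. It adapts Vaidya's maximum-weight spanning tree construction [9].

**Theorem 3.2.** *Let $A$ be dominant and let $t\ge1$ be an integer. There is a symmetric dominant forest matrix $M_0$ for $A$ such that, with $\|y\|_0^2=y^TM_0y$,*

$$|y^TAx|\le\|y\|_0\|x\|_A\quad\text{for all }x,y,\tag{3.5}$$

$$\|z\|_0^2\lesssim t^5\|z\|_A^2\quad\text{if }z\text{ has at most }t\text{ nonzero entries}.\tag{3.6}$$

**Proof.** Regard the arcs as edges of an undirected multigraph. For an arc $e$, let $C_e$ be the component containing $e$ in the subgraph of arcs of weight at least $w_e$. Call $C_e$ *balanced* if some $\pm1$ vector $\chi$ satisfies $\delta_f(\chi)=0$ for all its arcs $f$. Call $e$ *inner* if $C_e$ is balanced and has at most $t$ vertices, and *outer* otherwise.

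If $e$ is inner, so is every arc of $C_e$. Two graphs $C_e,C_f$ with a common vertex are nested. Thus each component of the graph of inner arcs is balanced and has at most $t$ vertices.

Choose a maximum-weight spanning tree in each such component, and let $\mathcal F$ be their union. Let $\kappa_u$ be $\mu_u+\nu_u$ plus the weight of the outer arcs incident to $u$. Define

$$y^TM_0y=16t^2\Big(\sum_u\kappa_uy_u^2+t^3\sum_{f\in\mathcal F}w_f\delta_f(y)^2\Big).$$

The ends of an inner arc $e$ are joined by a tree path of at most $t$ arcs, each of weight at least $w_e$. By balance, $|\delta_e(y)|$ is at most the sum of $|\delta_f(y)|$ along this path. A component has at most $t^2$ arcs, so

$$\mathcal N(y):=\sum_u\kappa_uy_u^2+\sum_{e\text{ inner}}w_e\delta_e(y)^2\le\frac{\|y\|_0^2}{16t^2}.$$

To prove (3.5), expand $y^TAx$ by (2.4). The terms containing $\mu_u$ and those of outer arcs contribute at most $\sqrt2\,\mathcal N(y)^{1/2}\|x\|_A$ in modulus.

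For the inner arcs, multiply $x$ and $y$ by the signs $\chi$, so that $\delta_e(x)$ becomes $x_u-x_v$. The outgoing inner weight at $u$ exceeds the incoming inner weight by at most $\kappa_u$. By flow decomposition, the inner weights are a nonnegative combination of simple directed cycles and paths, and the paths starting at $u$ have total coefficient at most $\kappa_u$. For a path $P$ starting at $u_0$,

$$\Big|\sum_{e=(u,v)\in P}y_u\delta_e(x)\Big|\le\Big(|y_{u_0}|+\sum_{e\in P}|\delta_e(y)|\Big)\sum_{e\in P}|\delta_e(x)| .$$

For a cycle the term $|y_{u_0}|$ can be omitted, because $\sum_{e\in P}\delta_e(x)=0$. Each $P$ has at most $t$ arcs. By the Cauchy–Schwarz inequality, the inner arcs contribute at most $2t\,\mathcal N(y)^{1/2}\|x\|_A$. Since $\sqrt2+2t\le4t$, (3.5) follows.

For (3.6), it suffices to prove $\sum_u\kappa_uz_u^2\lesssim t^3\|z\|_A^2$. The terms $\mu_u+\nu_u$, and the outer arcs with an end outside the support of $z$, contribute at most $2\|z\|_A^2$ by (2.3). At most $t^2$ outer arcs remain. Let $e$ be one of them and $u$ an end of $e$.

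- If $C_e$ has more than $t$ vertices, it contains a path of at most $t$ arcs from $u$ to a zero of $z$.
- Otherwise $C_e$ is unbalanced. Take a spanning tree of $C_e$, together with one arc that violates the signs determined by this tree.

In either case, $|z_u|\le\sum_f|\delta_f(z)|$, summed over at most $t$ distinct arcs of weight at least $w_e$. Hence $w_ez_u^2\le2t\|z\|_A^2$, which proves (3.6). □

The third ingredient combines the first two. Property (iii) below resembles the approximation property of algebraic multigrid [16]. Property (ii) says that the corresponding coarse problem is almost diagonal.

**Theorem 3.3.** *Let $A$ be dominant. There are a matrix $Y=[Y_1,\dots,Y_q]$ with $1\le q\lesssim m^8$, a symmetric dominant forest matrix $M_0$ for $A$ satisfying (3.5), and a number $\Lambda$ with $1\le\Lambda\lesssim m^{59}$, such that:*

*(i) the columns of any one $Y_k$ are supported in pairwise disjoint connected sets;*

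*(ii) $\|Y^TAY-I\|\le1/50$;*

*(iii) $[x]:=\min_c\|x-Yc\|_0\le\Lambda\big(\|x\|_A+\|Y^TAx\|\big)$ for all $x$.*

**Proof.** Take $q$ and $Z$ from Theorem 3.1. Let $R=C_1m^2$, where $C_1$ is a large absolute integer, and take $M_0$ from Theorem 3.2 with $t=Rq\lesssim m^{10}$. Let $Z'$ consist of the columns of $Z$ with at least $t$ nonzero entries, and $Z''$ of the others. If $Z'$ is empty, then $Y$ is empty and only the proof of (iii) is needed.

Each vertex lies in at most $q$ supports. So the supports of any $l$ columns of $Z'$ cover at least $lR$ vertices. By Hall's theorem, we can choose pairwise disjoint sets $J_j$ of size $R$, with $J_j$ inside the support of column $j$ of $Z'$.

Let $Q$ have the columns $R^{-1/2}\sum_{u\in J_j}\epsilon_u\mathbf e_u$, with independent uniform signs $\epsilon_u$. Then $Q^TQ=I$. The matrix $W=I-D^{-1/2}AD^{-1/2}$ has zero diagonal, and $\|W\|\le1$. We claim that

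$$\mathbb E\|Q^TWQ\|\lesssim m/\sqrt R.\tag{3.7}$$

We use the standard decoupling argument. If $P$ is the coordinate projection onto a uniformly random subset of $V$, then $W=4\,\mathbb E\,PW(I-P)$. It is therefore enough to fix $P$ and estimate $Q_1^TWQ_2$, where $Q_1=PQ$ and $Q_2=(I-P)Q$ are independent.

Each vector $g_u=Q_2^TW^T\mathbf e_u$ is a series as in Lemma 2.4(b), with $\sigma^2=1/R$. A union bound and integration of the tail give $\mathbb E\max_u\|g_u\|\lesssim\sqrt{m/R}$. Given $Q_2$,

$$Q_1^TWQ_2=\sum_j\ \sum_{u\in J_j,\ P_{uu}=1}\epsilon_uR^{-1/2}\mathbf e_jg_u^T$$

is such a series with $\sigma^2=\max\{\max_u\|g_u\|^2,1/R\}$. Its conditional expected norm is $\lesssim\sigma\sqrt m$. This proves (3.7).

For $C_1$ large enough, we can fix the signs so that $\|Q^TWQ\|\le1/100$. Put

$$X=D^{-1/2}Q,\qquad Y=X+\frac{Z'}{500\sqrt q},$$

and group the columns of $Y$ as those of $Z'$ are grouped in $Z$. Then (i) holds.

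We have $\|X^TAX-I\|\le1/100$. Lemma 2.1(b) gives $\|Z'c\|_S\le\sqrt{2q}\|c\|$. Hence $\|X^TAZ'\|$ and $\|Z'^TAX\|$ are at most $2\sqrt q$ by Lemma 2.1(a), and $\|Z'^TAZ'\|\le8q$ by Lemma 2.3(a). Adding these bounds proves (ii).

For (iii), write $x=Z'\xi'+Z''\xi''$ as in Theorem 3.1(ii). Put $c=500\sqrt q\,\xi'$ and $f=Z''\xi''-Xc$. All columns of $Z''$ and $X$ have at most $t$ nonzero entries and $A$-norm at most $2$. By (3.6) and Lemma 2.1(b) for $M_0$,

$$x=f+Yc,\qquad\|f\|_0+\|c\|\lesssim(qt^5)^{1/2}\|x\|_S.\tag{3.8}$$

In particular $[x]\lesssim(qt^5)^{1/2}\|x\|_S$.

Now apply (3.8) to the vector $g$ of Lemma 2.3(b), say $g=f_g+Yc_g$. By (3.5),

$$\|x\|_S^2=f_g^TAx+c_g^TY^TAx\lesssim m(qt^5)^{1/2}\|x\|_S\big(\|x\|_A+\|Y^TAx\|\big).$$

So (iii) holds with $\Lambda\lesssim mqt^5\lesssim m^{59}$. □

We can now prove the main result. For an H-matrix $A$, fix nonsingular diagonal matrices $D_1,D_2$ such that $D_1AD_2$ is dominant, for example those in (2.2). Put

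$$|||x|||=\|D_2^{-1}x\|_{D_1AD_2}.$$

**Theorem 3.4.** *There is an absolute constant $C$ with the following property. For every real $n\times n$ H-matrix $A$ and every integer $\bar s\ge1$, there is a multisplitting $\{M_k,N_k,I/K\}_{k=1}^K$ with $2\le K\le Cm^8$ such that:*

*(i) each $M_k$ is an H-matrix and a forest matrix for $A$, each $D_1M_kD_2$ is symmetric positive definite, and each splitting $A=M_k-N_k$ is convergent;*

*(ii) whenever*

$$0<\omega\le K,\qquad\tfrac12\le\omega_k\le\tfrac32,\qquad1\le s(k,i)\le\bar s\qquad\text{for all }k,i,$$

*the iterates of Algorithm 2.1 satisfy, for all $b$ and $x^{(0)}$,*

$$|||x^{(i)}-x^*|||\le Cn^3\Big(1-\frac{\omega}{C\,\bar s\,m^{244}}\Big)^i\,|||x^{(0)}-x^*|||.\tag{3.9}$$

**Proof.** Replacing $A$ and $M_k$ by $D_1AD_2$ and $D_1M_kD_2$ replaces $H_i$ by $D_2^{-1}H_iD_2$. It preserves graphs and the H-matrix property. We may thus assume that $A$ is dominant and $D_1=D_2=I$.

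Take $Y,M_0,\Lambda$ from Theorem 3.3, and put

$$K=q+1,\qquad\alpha=\frac\omega K\in(0,1],\qquad\beta=\frac1{4500\,\bar s\Lambda^2},\qquad M_K=\beta^{-1}M_0 .$$

In Steps 1–3 we analyse (2.1) with $Y_kY_k^T$ in place of $M_k^{-1}$ for $k\le q$. In Step 4 we approximate these matrices by inverses of forest matrices.

*Step 1: a norm for all schedules.* For a vector $x$, write

$$a=\|x\|_A,\qquad g=Y^TAx,\qquad\gamma=\|g\|,\qquad\Phi(x)=[x]^2+\gamma^2 .$$

Inequality (3.5) gives $\|y\|_A\le\|y\|_0$, and Theorem 3.3(ii) gives $\frac12\|c\|\le\|Yc\|_A\le2\|c\|$. Decompose $x=\tilde x+Yc$ with $\|\tilde x\|_0=[x]$. Then

$$\tilde x^TAx=a^2-c^Tg,\qquad\|c\|\le2(a+[x])\le4\Lambda(a+\gamma).\tag{3.10}$$

By (3.5) and (3.10), $a^2\le[x]a+2(a+[x])\gamma$. Hence $a\le4\Phi(x)^{1/2}$.

Theorem 3.2 with $t=n$ shows that $|y^TAx|\lesssim n^{5/2}\|y\|_A\|x\|_A$, so $\gamma\lesssim n^{5/2}a$. With Theorem 3.3(iii) and $\Lambda\lesssim\sqrt n$, we obtain

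$$\tfrac1{16}a^2\le\Phi(x)\le3\Lambda^2(a^2+\gamma^2)\lesssim n^6a^2 .\tag{3.11}$$

In particular $\Phi^{1/2}$ is a norm.

*Step 2: the local corrections.* Fix an outer step $i$. Put $G=Y^TAY$ and $G_k=Y_k^TAY_k$. For $k\le q$ and $s=s(k,i)$,

$$x-(I-\omega_kY_kY_k^TA)^sx=Y_k\Psi_kY_k^TAx,\qquad\Psi_k=\omega_k\sum_{l=0}^{s-1}(I-\omega_kG_k)^l .$$

We have $|1-\omega_k|\le0.5$ and $\omega_k\|G_k-I\|\le0.03$. The binomial expansion gives

$$\big\|\Psi_k-\big(1-(1-\omega_k)^s\big)I\big\|\le\tfrac32\sum_{l\ge0}(0.53^l-0.5^l)\le0.2 .$$

So $\Psi=\operatorname{diag}(\Psi_1,\dots,\Psi_q)$ satisfies $\|\Psi-I\|\le0.7$. Therefore $\|I-G\Psi\|\le3/4$, and

$$\|I-\alpha G\Psi\|\le1-\alpha/4.\tag{3.12}$$

For the last splitting, put $T=M_0^{-1}A$, $h=\omega_K\beta$, $s=s(K,i)$ and $\lambda=sh$. Then

$$\frac\beta2\le\lambda\le\frac1{3000\Lambda^2}.$$

By (3.5), $\|Ty\|_0\le\|y\|_A\le\|y\|_0$ for all $y$. The correction from this splitting is

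$$d=x-(I-hT)^sx=h\sum_{l=0}^{s-1}(I-hT)^lTx .$$

Since $(1+h)^s-1\le2\lambda$, we have

$$\|d-\lambda Tx\|_0\le2\lambda^2a,\qquad\|d\|_0\le3\lambda a.\tag{3.13}$$

*Step 3: contraction.* If the old error is $x$, the new error is $x^+=x-\alpha d-\alpha Y\Psi g$. Hence $[x^+]\le\|\tilde x-\alpha d\|_0$. Expand the square, and use (3.10), (3.13) and Theorem 3.3(iii):

$$[x^+]^2\le[x]^2-2\alpha\lambda\Big(a^2-4\Lambda(a+\gamma)\gamma-2\lambda\Lambda(a+\gamma)a-\tfrac92\lambda a^2\Big).$$

Because $4\Lambda a\gamma\le a^2/4+16\Lambda^2\gamma^2$ and $\lambda\Lambda\le1/30$, the expression in parentheses is at least $a^2/2-21\Lambda^2\gamma^2$. Thus

$$[x^+]^2\le[x]^2-\alpha\lambda a^2+42\alpha\lambda\Lambda^2\gamma^2.\tag{3.14}$$

Next, $Y^TAx^+=(I-\alpha G\Psi)g-\alpha Y^TAd$. From $|y^TAd+d^TAy|\le2\|y\|_A\|d\|_A$ and (3.5), we get $|y^TAd|\le3\|y\|_A\|d\|_0$. Therefore $\|Y^TAd\|\le18\lambda a$. By (3.12) and the convexity of the square,

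$$\|Y^TAx^+\|^2\le\Big(\big(1-\tfrac\alpha4\big)\gamma+\tfrac\alpha4\,72\lambda a\Big)^2\le\big(1-\tfrac\alpha4\big)\gamma^2+1296\,\alpha\lambda^2a^2.\tag{3.15}$$

Add (3.14) and (3.15). The bounds on $\lambda$ and (3.11) give

$$\Phi(x^+)\le\Phi(x)-\frac{\alpha\lambda}2(a^2+\gamma^2)\le\Big(1-\frac{\alpha\beta}{12\Lambda^2}\Big)\Phi(x).$$

So every admissible step contracts the norm $\Phi^{1/2}$ by the factor $1-\alpha\beta/(24\Lambda^2)$.

*Step 4: forest matrices.* Let $k\le q$ and $\theta>0$. A column $y$ of $Y_k$ is supported in a connected set $\Omega$, and these sets are disjoint. Replace the zero entries of $y$ on $\Omega$ by $1/\theta$, and let $\Delta$ be the resulting diagonal matrix on $\Omega$. Let $L$ be the Laplacian of a spanning tree of $\Omega$ in $G(A)$, with root $u$. Give $M_k$ the diagonal block

$$\Delta^{-1}(\theta L+\mathbf e_u\mathbf e_u^T)\Delta^{-1}$$

on $\Omega$. At each vertex outside all these sets, give it the $1\times1$ block $\theta$.

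The matrix $\theta L+\mathbf e_u\mathbf e_u^T$ is a positive definite M-matrix. So $M_k$ is a symmetric positive definite H-matrix and a forest matrix for $A$. Let $L^-$ be the inverse of $L$ with row and column $u$ deleted, padded with zeros. Then

$$(\theta L+\mathbf e_u\mathbf e_u^T)^{-1}=\mathbf 1\mathbf 1^T+\theta^{-1}L^-.$$

Hence $M_k^{-1}\to Y_kY_k^T$ as $\theta\to\infty$.

The matrix (2.1) thus differs from the one analysed above by $\alpha\cdot o(1)$, uniformly for $\omega_k\in[\frac12,\frac32]$ and $s(k,i)\le\bar s$. For large $\theta$, every admissible $H_i$ contracts $\Phi^{1/2}$ by the factor $1-\alpha\beta/(48\Lambda^2)$. Since $K\Lambda^4\lesssim m^{244}$, estimate (3.9) follows from (3.11).

It remains to check that each splitting converges. For $k=K$ this follows from

$$\|x-\beta Tx\|_0^2\le\|x\|_0^2-(2\beta-\beta^2)\|x\|_A^2 .$$

For $k\le q$, an eigenvalue $z$ of $M_k^{-1}A$ has the form $v^*Av/v^*M_kv$. Hence $0<|z|\le C_A\operatorname{Re}z$, with $C_A$ independent of $\theta$. As $\theta\to\infty$, these eigenvalues approach $0$ or the spectrum of $G_k$, which lies within $1/50$ of $1$. In both cases $|1-z|<1$ for large $\theta$. □

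**Corollary 3.5.** *Let $A$ be a real H-matrix, for instance a nonsingular M-matrix or a strictly or irreducibly diagonally dominant matrix. There are $K=O(\log^8n)$ forest matrices $M_k$ for $A$ such that the preconditioner $P=K^{-1}\sum_kM_k^{-1}$ is applied in $O(Kn)$ operations and the following holds for $0<\varepsilon<1$. Within $O(\log^{244}n\,\log(n/\varepsilon))$ steps,*

*(i) the unrelaxed multisplitting iteration of [1], with equal weights, reduces the error by the factor $\varepsilon$ in the norm $|||\cdot|||$;*

*(ii) GMRES for $PAx=Pb$, in the inner product of this norm, reduces its residual by the factor $\varepsilon$.*

**Proof.** Take $\bar s=\omega=\omega_k=1$ in Theorem 3.4, so that $H_i=I-PA$. This gives (i). The polynomial $(1-z)^i$ is admissible in the minimization defining GMRES, which gives (ii). □

**Remark 3.1.** The results of [4–6] apply to given splittings, arbitrary diagonal weights and unbounded inner counts. Theorem 3.4 chooses the splittings, depending on $A$ and $\bar s$, and uses equal weights. The entries of $M_k$ need not be entries of $A$, and the splittings need not be H-compatible. In return, neither the rate nor the parameter range deteriorates as the Jacobi spectral radius tends to one.

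## 4. The five-point model problem

The experiments in [6] use five-point matrices. We report no computations. Instead we compare one splitting with several on the simplest such matrix.

**Example 4.1.** Let $A$ be the five-point Dirichlet Laplacian on an $N\times N$ grid, with diagonal entries $4$ and $n=N^2$. Here (2.2) gives $D_1=D_2$. Thus $|||x|||^2=x^TAx$, and the matrices $M_k$ of Theorem 3.4 are symmetric positive definite. By Corollary 3.5, $O(\log^8N)$ of them together achieve any fixed error reduction in $(\log N)^{O(1)}$ steps.

No single matrix of this kind can do so.

**Theorem 4.1.** *Let $A$ be as in Example 4.1, with $N\ge8$. Let $M$ be any symmetric positive definite matrix whose graph is a forest. Then $\rho(I-\omega M^{-1}A)\ge1-C/N$ for every real $\omega$, where $C$ is an absolute constant.*

**Proof.** Let $\Omega$ be a central $\ell\times\ell$ block of the grid, with $\ell=\lfloor N/2\rfloor$. Every forest has a weighted centroid. So there is a vertex $v$ such that each component of $G(M)-v$ contains at most $\ell^2/2$ vertices of $\Omega$. Group these components into two sets $W,W'$, each containing at least $\ell^2/4$ vertices of $\Omega$.

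Call a row or column of $\Omega$ *mixed* if it contains $v$ or meets both $W$ and $W'$. Suppose that fewer than $\ell/2$ rows and fewer than $\ell/2$ columns are mixed. Every row meets every column, so all unmixed lines lie in the same set. The other set then has fewer than $\ell^2/4$ vertices in $\Omega$, a contradiction. Hence at least $\ell/2-1$ grid edges in $\Omega$ join $W$ to $W'$.

Take the function that equals $1$ on $\Omega$ and decreases linearly to $0$ at the boundary of the grid. Change its value at $v$ to zero, and call the result $f$. Then $f^TAf\lesssim1$.

Let $f'$ equal $f$ on $W$, $-f$ on $W'$ and $0$ at $v$. No edge of $G(M)$ joins $W$ to $W'$, so $f'^TMf'=f^TMf$. On the other hand, $f'^TAf'\ge4(\ell/2-1)\gtrsim N$.

The ratio $\kappa$ of the extreme eigenvalues of $M^{-1}A$ therefore satisfies $\kappa\gtrsim N$. The claim follows from $\rho(I-\omega M^{-1}A)\ge(\kappa-1)/(\kappa+1)$. □

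## 5. Conclusion

Every real H-matrix has a multisplitting into polylogarithmically many forests of its own undirected graph for which the method with $K+1$ relaxed parameters converges in polylogarithmically many steps. The estimate holds in a scaled energy norm, for all parameters in $[1/2,3/2]$, and for all inner iteration counts below a fixed bound. It is independent of the entries of the matrix. On the five-point Laplacian, no single symmetric positive definite forest splitting has this property, so the gain comes from combining splittings.

The theorem describes what multisplitting can achieve, and it is not yet a practical method. The construction uses exact Schur complements, the exponents have not been optimized, and rounding errors have not been analysed. It remains open how small $K$ can be, whether the splittings can be found in nearly linear time, and whether the bound on the inner counts can be removed.
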